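# First-order methods beyond the cutting-plane bound: the optimal linear rate for every order of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superfast methods reach the rate of $p$th-order methods with an oracle of order $p-1$. We show that in finite dimension and at high accuracy an oracle of order one is enough, for every $p$. We consider unconstrained convex minimization in $\mathbb R^n$ and count oracle calls only.

For each $n$ and $p$ we construct a deterministic first-order method whose error after $k$ calls is at most $A_f\exp(-c(p+1)k/n)$ for every convex $f\in C^{p+1}$ that has a minimizer. Here $c$ is an absolute constant, $A_f$ depends on $f$, and no growth or nondegeneracy condition is imposed. No deterministic method improves this exponent by more than an absolute factor, even if its oracle returns all derivatives.

We next give a worst-case version for normalized functions whose sublevel sets are nested with relative margin $1/\alpha$. The complexity is $\mathcal O(\frac n{p+1}\ln\frac1\varepsilon)$ plus a term polynomial in $n$, $p$, $\ln\alpha$ and $\ln\ln\frac1\varepsilon$. As an application, analytic convex functions with given Cauchy bounds can be minimized with $\mathrm{poly}(n,\ln\ln\frac1\varepsilon)\,\ln^{9/10}\frac1\varepsilon$ gradients.

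## 1 Introduction

**Motivation.** For convex functions with Lipschitz $p$th derivative, the best dimension-free rate of $p$th-order methods is $k^{-(3p+1)/2}$ [3]. Nesterov discovered that the order of the oracle need not equal the order of the class: for $p=3$, second-order information suffices [14, 15]. Ahookhosh and Nesterov [1, 2] developed this idea into a bi-level framework, aiming at methods of order $p-1$ for all odd $p$. For sums of logarithms they noted that one second-order oracle serves every $p$ [2, Section 4.1]. This leads to a basic question. *How much smoothness can an oracle of low order exploit?*

In the dimension-free setting the answer is "very little". Quadratic functions keep first-order methods at the rate $k^{-2}$, and Dorn [6] showed that second-order methods lose a polynomial factor for every $p\ge4$.

At high accuracy, however, the best methods are not dimension-free. The center-of-gravity method [11, 16] converges as $\exp(-ck/n)$, which is optimal for general convex functions [13] and makes no use of smoothness. Smoothness is known to help under extra conditions. For example, $p$th-order methods converge superlinearly on functions that are uniformly convex of degree less than $p+1$ [5, 21].

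Without such conditions, the natural target is $\exp(-c(p+1)k/n)$. Indeed, one Taylor model is $\varepsilon$-accurate on a ball of radius about $\varepsilon^{1/(p+1)}$, so a tensor method only has to find that ball. A first-order method faces an additional difficulty. In some directions the set of $\varepsilon$-solutions may be as thin as $\varepsilon^{1/2}$, or $\varepsilon^{1/4}$, and so on, and the Hessian may be singular there. We show that these directions cost almost nothing.

### 1.1 Content

Section 2 describes the sublevel sets of $f$ through a family of local norms. Each direction has an integer degree between $2$ and $p+1$, and the pattern of degrees changes at most $np$ times.

Section 3 contains the main tool. The tangent planes at the two ends of a suitable chord determine a hyperplane that passes close to *future* sublevel sets. A sweep of at most $2n$ gradients thereby eliminates all directions of degree at most $p$. Cutting planes are then needed only in the remaining directions, which shrink slowly. This gives the following results.

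* **Linear rate (Theorem 8).** A first-order method depending only on $n$ and $p$ has error at most $A_f\exp(-c(p+1)k/n)$ on every convex $f\in C^{p+1}(\mathbb R^n)$ with a minimizer. The factor $A_f$ is not explicit.
* **Worst-case complexity (Theorem 11).** Under the normalization and margin conditions of Definition 9, accuracy $e^{-L}$ takes $\mathcal O(nL/(p+1))+\mathrm{poly}(n,p,\ln\alpha,\ln L)$ calls. For analytic functions with given Cauchy bounds this gives the exponent $9/10$ of $L$ in every dimension (Corollary 12).
* **Lower bound (Theorem 13).** For deterministic methods with any local oracle, the factor $n/(p+1)$ is optimal in Theorem 8. It is also optimal in Theorem 11 once $\alpha$ exceeds an explicit threshold.

To our knowledge, the dependence of the optimal linear rate on $p$ had not been determined before.

Several ingredients come from earlier work. The key inequality (3.5) is a finite-difference form of Nesterov's observation that convexity bounds the third derivative by the second and the fourth [14]. For quadratic functions, the sweep reduces to the construction of conjugate directions, as in Powell's method [17]. Integer degrees and flags of subspaces at a single point occur in the study of convex hypersurfaces of finite type [4, 20]. We also use accuracy certificates [12], shallow cuts [8], and identification by enumeration [7]. The lower bound smooths the cube construction of [13], in the spirit of [10].

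### 1.2 Notation and generalities

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and
$$q=p+1,\qquad \|D^kf(x)\|=\max_{\|h\|\le1}|D^kf(x)[h]^k|.$$
The Bregman distance of $g$ is $\beta_g(z,x)=g(x)-g(z)-\langle\nabla g(z),x-z\rangle$. A prime denotes the linear part of an affine map. The constants $c$ and $C$, and those in $\mathcal O(\cdot)$, are absolute.

A first-order oracle returns $f(x)$ and $\nabla f(x)$ exactly. Computations between calls are free. Let $x^*$ be a minimizer and $f^*=f(x^*)$. In the proofs we take $f^*=0$; the methods do not know this value. The *level* of a point $x$ is $-\ln(f(x)-f^*)$, and
$$K_s=\{x: f(x)-f^*\le e^{-s}\}.$$
By convexity, $K_t\supseteq x^*+e^{s-t}(K_s-x^*)$ for $t\ge s$.

Sections 2 and 3 use the following normalization.

**(A1)** The function $f$ is convex and differentiable, and $K_0$ is compact. Moreover, $f$ is $C^q$ near $K_0+\mathbb B$, and $\|D^qf\|\le q!$ on this set.

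An integer $\kappa\ge\ln(8nq)$ will be chosen in each application. For a sufficiently large absolute integer $C_1$, put
$$\Gamma=e^\kappa,\qquad \tau=C_1\kappa^2q^3,\qquad \sigma=4nq\tau. \tag{1.1}$$

We need three classical facts.

**(F1)** Every half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume [9]. The *center-of-gravity method* on a body $G$ repeatedly queries the centroid and cuts with the gradient there. Consequently, if $D\subseteq G$ and $\operatorname{vol}D>(1-1/e)^N\operatorname{vol}G$, one of its first $N$ points has value at most $\sup_Df$. In dimension zero, all volumes equal one and the method queries the only point.

**(F2)** If a polynomial of degree at most $p$ is bounded by $1$ on $[-1,1]$, its coefficient of $t^a$ is at most $p^a$ in absolute value (V. A. Markov; see [18]).

**(F3)** Let $S$ be a convex body symmetric about $0$, let $V$ be a subspace, and let $\pi$ be the orthogonal projection onto $V^\perp$. Then [19]
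$$2^{-n}\operatorname{vol}(\pi S)\operatorname{vol}(S\cap V)\le \operatorname{vol}S\le\operatorname{vol}(\pi S)\operatorname{vol}(S\cap V).$$

## 2 Local geometry of sublevel sets

For $r\ge0$ and $y\in K_{r+1}$, define
$$S_{y,r}=\{u: y\pm u\in K_r\},\qquad B_{y,r}=S_{y,r}\cap e^{-r/q}\mathbb B .$$
Let $\|\cdot\|_{y,r}$ be the norm with unit ball $B_{y,r}$. It is nondecreasing in $r$. The set $B_{y,r}$ describes the shape of a sublevel set of the $p$th-order proximal-point objective $f+\|\cdot-y\|^{p+1}$.

Put $c_a(x,u)=D^af(x)[u]^a/a!$ for $0\le a\le p$, and put $c_q(x,u)=\|u\|^q$. By (A1), the last quantity bounds the Taylor remainder. Define
$$|u|_{y,r}=\max_{1\le a\le q}\big(e^r|c_a(y,u)|\big)^{1/a}.$$

**Lemma 1** (local norms and Taylor coefficients). *Let $y\in K_{r+1}$ and $r\geq 0$.*

*(i) If $x+\theta B_{y,r}\subseteq K_r$ with $0<\theta\le1$, then $|c_a(x,u)|\le e^{-r}(2q\|u\|_{y,r}/\theta)^a$ for $0\le a\le q$.*

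*(ii) We have $\frac1{2q}|u|_{y,r}\le\|u\|_{y,r}\le3|u|_{y,r}$. In particular, $\|u\|_{y,r'}\le6q\,e^{-(r-r')/q}\|u\|_{y,r}$ for $0\le r'\le r$.*

*Proof.* For (i), scale $u$ so that $\|u\|_{y,r}=\theta$. Then $x\pm u\in K_r$ and $\|u\|^q\le e^{-r}$, which settles $a=0$ and $a=q$. The Taylor polynomial of degree $p$ of $t\mapsto f(x+tu)$ is bounded by $2e^{-r}$ on $[-1,1]$, and (F2) gives the other cases.

The first inequality of (ii) is (i) with $x=y$ and $\theta=1$. If $|u|_{y,r}\le\frac13$, then $\|u\|\le e^{-r/q}$ and $f(y\pm u)\le e^{-r}(e^{-1}+\sum_{a\ge1}3^{-a})\le e^{-r}$. This proves the second inequality. The last claim follows from $|u|_{y,r'}\le e^{-(r-r')/q}|u|_{y,r}$. ∎

In the rest of this section we omit the subscript $y$ when $y=x^*$. For $u\ne0$, the function $r\mapsto\ln|u|_r$ is convex and piecewise linear. Since $\nabla f(x^*)=0$, its slopes lie in $\{\frac12,\dots,\frac1q\}$. Let $\deg_r(u)$ be the reciprocal of its right slope, and set
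$$N_j(r)=\max\{\dim U:\ U\text{ is a subspace, and }\deg_r(u)\le j\text{ for all }u\in U\setminus\{0\}\}.$$
Each $N_j$ is nondecreasing in $r$, with $N_1=0$ and $N_q=n$. Hence **the vector $(N_1,\dots,N_q)$ changes at most $np$ times**.

**Definition 2** (frame). A *frame at level $s_0$* consists of a Euclidean norm $\|\cdot\|_\circ$, integers $2\le d_1\le\dots\le d_n\le q$, and subspaces $V_1\subset\dots\subset V_n$ with $\dim V_i=i$. It is *valid at $y$ up to level $s_1$* if the following conditions hold.

* We have $y\in K_{s_1+1}$, and $\|\cdot\|_\circ$ is within a factor $\Gamma$ of $\|\cdot\|_{y,s_0}$.
* There are subspaces $W_i$ of codimension $i$, for $0\le i\le n$, such that whenever $s_0\le r\le r'\le s_1$,
$$\|u\|_{y,r'}\ge\Gamma^{-1}e^{(r'-r)/d_i}\|u\|_{y,r}\qquad(u\in V_i), \tag{2.1}$$
$$\|u\|_{y,r'}\le\Gamma e^{(r'-r)/d_{i+1}}\|u\|_{y,r}\qquad(u\in W_i,\ i<n). \tag{2.2}$$

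We let $\nu$ be the number of indices with $d_i\le p$. We put $V=V_\nu$ (with $V_0=\{0\}$) and $W=W_\nu$, and we let $\pi$ be the orthogonal projection onto $V^\perp$.

The subspaces $W_i$ depend on the future and are never known to the method. The frame itself can be computed from the past.

**Lemma 3** (computing a frame). *Let $\sigma\le T\le s_0\le s_1$, and suppose that all $N_j$ are constant on $[s_0-T,s_1+T]$. Take Euclidean norms within a factor $\Gamma$ of $\|\cdot\|_{s_0-T}$ and of $\|\cdot\|_{s_0}$, and call the second one $\|\cdot\|_\circ$. From these two norms one can compute a frame for which (2.1) and (2.2) hold with $|\cdot|_r$ in place of $\|\cdot\|_{y,r}$ and with $1$ in place of $\Gamma$. In particular, this frame is valid at $x^*$ up to level $s_1$.*

*Proof.* Put $d_i=\min\{j:N_j\ge i\}$. Consider any interval $[r,r+T]$ in the given range, and Euclidean norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ within a factor $\Gamma$ of $\|\cdot\|_r$ and $\|\cdot\|_{r+T}$. Such norms exist by John's theorem. Choose a basis $u_1,\dots,u_n$ orthogonal for both, ordered so that $\lambda_i=\ln(\|u_i\|_{(2)}/\|u_i\|_{(1)})$ is nonincreasing.

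By Lemma 1, $\ln(\|u\|_{(2)}/\|u\|_{(1)})$ differs from $\ln(|u|_{r+T}/|u|_r)$ by at most $4\kappa$. The latter quantity is at least $T/d_i$ on a subspace of dimension at least $i$. The Courant–Fischer theorem therefore gives $\lambda_i\ge T/d_i-4\kappa$.

If $\lambda_i>T/d_i+4\kappa$, then every nonzero vector in $\operatorname{span}(u_1,\dots,u_i)$ has average slope above $1/d_i$ on the interval. Its degree at $r+T$ is then less than $d_i$, which contradicts $N_{d_i-1}<i$. Thus $|\lambda_i-T/d_i|\le4\kappa$.

Consecutive numbers $T/j$ with $j\le q$ differ by more than $T/q^2>16\kappa$. So $d_i$ is the integer in $[2,q]$ that minimizes $|\lambda_i-T/d_i|$. Comparing average slopes once more, we obtain
$$\deg_{r+T}\le d_i\ \text{ on }\operatorname{span}(u_1,\dots,u_i),\qquad \deg_r\ge d_{i+1}\ \text{ on }\operatorname{span}(u_{i+1},\dots,u_n).$$
Take the first spaces, with $r=s_0-T$, as $V_i$. Take the second spaces, with $r=s_1$, as $W_i$. Monotonicity of the degree gives the inequalities for $|\cdot|_r$, and Lemma 1(ii) gives validity. ∎

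**Lemma 4** (thin and thick directions). *Let a frame be valid at $x^*$ up to level $s_1$. Then $S_r\cap V=B_r\cap V$ for $s_0+\tau\le r\le s_1$. Moreover,*
$$\pi(W\cap B_b)\supseteq e^{-(b-a)/q-2\tau}\,\pi B_a\qquad(s_0\le a,\ \ a+\tau\le b\le s_1). \tag{2.3}$$

*Proof.* For nonzero $u\in V$, (2.1) gives $\|u\|_r\ge\Gamma^{-1}e^{(r-s_0)/p}e^{s_0/q}\|u\|>e^{r/q}\|u\|$. This proves the first claim.

Let $u=v+w$ with $v\in V$ and $w\in W$. We show that $\|w\|_a\le2e^\tau\|u\|_a$. If $\|w\|_a>2\|u\|_a$, then $\|v\|_a\ge\frac12\|w\|_a$, so (2.1) and (2.2) give $\|v\|_{a+\tau}\ge2\|w\|_{a+\tau}$. Hence
$$\|w\|_a\le\|w\|_{a+\tau}\le\|u\|_{a+\tau}\le e^\tau\|u\|_a .$$
It follows that $\mathbb R^n=V\oplus W$ and $\pi B_a\subseteq2e^\tau\pi(W\cap B_a)$. Now (2.2) yields (2.3). ∎

## 3 Elimination of thin directions by chords

Throughout this section, $s_0\ge0$ and $s\ge s_0+4q\sigma$. We consider a known *base point* $z$ and an unknown *target* $y$ satisfying
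$$z+\Gamma^{-1}(z-y)\in K_s,\qquad e^{4\sigma}(z-y)\in S_{y,s_0}. \tag{3.1}$$
We abbreviate $\|\cdot\|_{y,r}$, $S_{y,r}$ and $B_{y,r}$ to $\|\cdot\|_r$, $S_r$ and $B_r$.

For a vector $w$, put $A(x)=f(x+w)-f(x-w)$. Two oracle calls, at $z\pm w$, determine the affine function
$$\ell(x)=\frac{A(z)+\langle\nabla A(z),x-z\rangle}{\langle\nabla A(z),w\rangle},\qquad \ell'(w)=1. \tag{3.2}$$

**Lemma 5** (tangent planes at the ends of a chord). *Let $s\le s'\le s+\sigma$ and $y\in K_{s'+1}$, and let (3.1) hold. Suppose that $w=tv$ and that, for an integer $2\le j\le p$,*
$$\Big|\ln t-\frac\sigma j\Big|\le3\kappa,\qquad \Big|\ln\|v\|_r-\frac{r-s}j\Big|\le2\kappa\quad(s_0\le r\le s').$$
*Then the denominator in (3.2) is positive, and*
$$|\ell(y)|\,\|w\|_{s'}\le\Lambda,\qquad |\ell'(u)|\,\|w\|_{s'}\le\Lambda\|u\|_{s'}\quad\text{for all }u. \tag{3.3}$$
*Here $\Lambda=e^{C\kappa q}$, and $C$ does not depend on $C_1$.*

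*Proof.* Write $X=\mathcal O_\kappa(Y)$ if $|X|\le e^{C\kappa q}Y$ for such a constant $C$. Put
$$\rho=e^{\sigma/j},\qquad E=e^{(s-s_0)/j}\ge\rho^4,\qquad\theta=\Gamma^{-2},\qquad b_a(x)=e^sc_a(x,v).$$
By (1.1), $\rho$ exceeds every factor $e^{C\kappa q}$ that appears below. We work on the set
$$Z=\{y+\lambda(z-y)+u:\ 0\le\lambda\le1+\theta,\ u\in\theta B_s\}.$$

*Step 1: expansion along $v$.* The set $K_s$ contains $y+B_s$ and $y+(1+\Gamma^{-1})(z-y)$. Since $\frac{1+\theta}{1+\Gamma^{-1}}+2\theta\le1$, it contains $Z+\theta B_s$. Lemma 1(i) gives $b_a=\mathcal O_\kappa(1)$ on $Z$.

Let $\mathcal M=\frac12S_{s_0}$. By (3.1) and Lemma 1(ii), we have $Z\subseteq y+e^{-3\sigma}\mathcal M$. Also $y+\mathcal M+\frac12B_{s_0}\subseteq K_{s_0}$, so Lemma 1(i) at level $s_0$ gives $b_a=\mathcal O_\kappa(E^{j-a})$ on $Z$.

Use the first bound for $a\le j$ and the second for $a>j$. For $x\in Z$ and $1\le|\lambda|\le E/\rho$, we get
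$$e^sf(x+\lambda v)=b_j(x)\lambda^j+b_{j-1}(x)\lambda^{j-1}+\mathcal O_\kappa\big(|\lambda|^{j-2}+|\lambda|^{j+1}/E\big). \tag{3.4}$$

*Step 2: $b_j$ is almost constant.* Take $\lambda=E\rho^{-2}\ge\rho^2$. Since $\|\lambda v\|_{s_0}\le\frac12$, the convex function $x\mapsto f(x+\lambda v)$ takes values in $[0,e^{-s_0}]$ on $y+\mathcal M$. On $Z$ it therefore differs from its value at $y$ by at most $e^{-3\sigma-s_0}$.

Divide (3.4) by $\lambda^j$, and use $e^{s-s_0}\lambda^{-j}=e^{2\sigma}$ and $e^{-\sigma}\le\rho^{-2}$. This gives
$$b_j(x)=b_j(y)+\mathcal O_\kappa(\rho^{-2})\qquad(x\in Z).$$

*Step 3: $j$ is even and $b_j$ is positive.* Take $r=s-\sigma$ and $\lambda=e^{3\kappa}\rho$, so that $\|\lambda v\|_r>1$. On the other hand,
$$\|\lambda v\|^q=e^{-s}b_q\lambda^q=e^{-r}\mathcal O_\kappa(\rho/E)<e^{-r}.$$
Hence one of the points $y\pm\lambda v$ lies outside $K_r$, and $e^sf>\rho^j$ there. By (3.4), $|b_j(y)|\ge\frac12e^{-3\kappa q}$. The term $b_j(y)(\pm\lambda)^j$ therefore determines the sign in (3.4) at both points. Since $f\ge0$, the integer $j$ is even and $b_j(y)>0$.

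*Step 4: the odd part is almost affine.* Define
$$g_\pm(x)=\frac{e^s\,(f(x+w)\pm f(x-w))}{2t^{j-1}}.$$
By Steps 1–3, on $Z$ we have
$$g_+=t\,b_j(y)+\mathcal O_\kappa(\rho^{-1}),\qquad g_-=b_{j-1}+\mathcal O_\kappa(\rho^{-1}).$$
The functions $g_++g_-$ and $g_+-g_-$ are both convex. Consequently,
$$|\beta_{g_-}(z,x)|\le\beta_{g_+}(z,x). \tag{3.5}$$

Let $x=y+u$ with $\|u\|_{s'}\le\theta$. The points $x$, $z$ and $\hat x=z-\theta(x-z)$ all belong to $Z$. Convexity of $g_+$ gives
$$\beta_{g_+}(z,x)\le g_+(x)-g_+(z)+\theta^{-1}\big(g_+(\hat x)-g_+(z)\big)=\mathcal O_\kappa(\rho^{-1}).$$
Thus the linearization $\hat\ell$ of $g_-$ at $z$ satisfies $\hat\ell(x)=b_{j-1}(x)+\mathcal O_\kappa(\rho^{-1})$.

Since $x+\frac12B_{s'}\subseteq K_{s'}$, Lemma 1(i) at level $s'$ gives $b_{j-1}(x)=\mathcal O_\kappa(e^{-(s'-s)/j})$. Also $\rho^{-1}\le e^{-(s'-s)/j}$. We conclude that
$$|\hat\ell(y+u)|\,\|v\|_{s'}=\mathcal O_\kappa(1)\qquad(\|u\|_{s'}\le\theta).$$

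Finally, convexity of $f$ and (3.4) give
$$\hat\ell'(v)\ge \frac{e^s\big(f(z+w)+f(z-w)-2f(z)\big)}{2t^j}\ge\tfrac12b_j(y).$$
Since $\ell=\hat\ell/(t\,\hat\ell'(v))$, the bounds (3.3) follow. ∎

Lemma 5 needs a direction whose degree stays constant in the future. We obtain such directions by choosing each chord parallel to the hyperplanes already found.

> **Algorithm 1: Chord Sweep**
>
> **Input:** a frame at level $s_0$, a level $s$, and a point $z$.
>
> 1. For $i=1,\dots,\nu$: choose $w_i\in V_i$ with $\ell_1'(w_i)=\dots=\ell_{i-1}'(w_i)=0$ and $\|w_i\|_\circ=e^{-(s-\sigma-s_0)/d_i}$. Define $\ell_i$ by (3.2) with $w=w_i$.
> 2. Return $P=\{x:\ell_1(x)=\dots=\ell_\nu(x)=0\}$ and the affine projection $\Pi$ onto $P$ along $V$.

The matrix $(\ell_m'(w_i))$ is triangular with unit diagonal. Hence $w_1,\dots,w_i$ span $V_i$, and $P$ is a graph over $V^\perp$.

**Theorem 6** (prediction by one sweep). *Let $s+n\tau\le s^*\le s+\sigma$, and put $\bar s=s^*-n\tau$. Suppose that the frame is valid at $y$ up to level $s^*$ and that (3.1) holds. Then Algorithm 1 is well defined, makes at most $2n$ calls, and satisfies*
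$$\|\Pi y-y\|_{\bar s}\le\tfrac12,\qquad\|\Pi'u\|_{\bar s}\le2\|u\|_{\bar s}\quad(u\in W).$$
*In particular, $\Pi(y+u)\in K_{\bar s}$ for all $u\in\frac14(W\cap B_{\bar s})$.*

*Proof.* Put $r_i=s^*-i\tau$. Let $\Pi_0$ be the identity, and let $\Pi_ix=\Pi_{i-1}x-\ell_i(\Pi_{i-1}x)w_i$. Then $\Pi_i$ is the projection along $V_i$ onto $P_i=\{\ell_1=\dots=\ell_i=0\}$.

Call $m<n$ a *gap index* if $m=0$ or $d_m<d_{m+1}$. We prove by induction on $i\le\nu$ that

(a) $\|\Pi_iy-y\|_{r_i}\le\frac i{2n}$;

(b) $\|\Pi_i'u-u\|_r\le\frac i{2n}\|u\|_r$ for every gap index $m\ge i$, every $u\in W_m$, and $s_0\le r\le r_i$.

Both statements are trivial for $i=0$. Assume that they hold for all indices below $i$. Let $m$ be the largest gap index below $i$, so that $d_{m+1}=d_i$.

By (b) for the index $m$, the map $\Pi_m'$ is injective on $W_m$. By a dimension count it maps $W_m$ onto the direction space of $P_m$, which contains $w_i$. So there is $u\in W_m$ with
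$$\tfrac12\|u\|_r\le\|w_i\|_r\le\tfrac32\|u\|_r\qquad(s_0\le r\le r_m).$$
Apply (2.2) to $u$ and (2.1) to $w_i$. Together with the normalization of $w_i$, they verify the hypotheses of Lemma 5 for $v=w_i/\|w_i\|_s$, $j=d_i$ and $s'=r_{i-1}$.

By (3.3) and (a), we have $|\ell_i(\Pi_{i-1}y)|\,\|w_i\|_{r_{i-1}}\le2\Lambda$. Hence (2.1) gives
$$\|\Pi_iy-\Pi_{i-1}y\|_{r_i}\le2\Lambda\Gamma e^{-\tau/q}\le\tfrac1{2n},$$
which proves (a).

Now let $m\ge i$ be a gap index and let $u\in W_m$. By (3.3) and (b),
$$|\ell_i'(\Pi_{i-1}'u)|\,\|w_i\|_{r_{i-1}}\le2\Lambda\|u\|_{r_{i-1}}.$$
Since $1/d_i-1/d_{m+1}\ge q^{-2}$, inequalities (2.1) and (2.2) give, for $r\le r_i$,
$$\|\Pi_i'u-\Pi_{i-1}'u\|_r\le2\Lambda\Gamma^2e^{-\tau/q^2}\|u\|_r\le\tfrac1{2n}\|u\|_r .$$
This proves (b).

Either $\nu$ is a gap index or $W=\{0\}$. The theorem follows by taking $i=\nu$. ∎

## 4 A superfast first-order method

Condition (3.1) asks for a base point well inside a sublevel set. The next lemma provides one at essentially the usual price of cutting planes.

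**Lemma 7** (localization with an interior point). *Let $g$ be convex and differentiable on a space of dimension $m\le n$. Let $Y$ be a convex body, let $\lambda>0$, and put $\mu=(5n)^{-n-2}$. A first-order procedure returns a number $\gamma\in[\min_Yg+\lambda,\ \min_Yg+2\lambda]$, a convex body $Y'$, and a point $\zeta$ such that*
$$\zeta+\mu(Y'-Y')\subseteq X:=\{x\in Y:g(x)\le\gamma\}\subseteq Y'\subseteq Y .$$
*It makes $\mathcal O\big(\ln(\operatorname{vol}Y/\operatorname{vol}Y')+n^2\ln(2n)\big)$ calls.*

*Proof.* The case $m=0$ is trivial, so let $m\ge1$.

*First phase.* Run the center-of-gravity method on $Y$. Let $\hat g$ be the best value found, and let $\underline g$ be the maximum of the tangent planes found. Stop when $\min_Y\underline g\ge\hat g-\lambda$, and set $\gamma=\hat g+\lambda$.

Before this happens, some $x_0\in Y$ has $\underline g(x_0)<\hat g-\lambda$. Let $X_0=\{x\in Y:g(x)\le\min_Yg+\lambda\}$. The midpoints between $x_0$ and $X_0$ satisfy $\underline g<\hat g$, so they have survived all cuts. Hence this phase takes $\mathcal O(m+\ln(\operatorname{vol}Y/\operatorname{vol}X_0))$ calls. By convexity, $\operatorname{vol}X_0\ge2^{-m}\operatorname{vol}X$.

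*Second phase.* Start with $Y'=Y$ and an empty list of points. Let $o$ be the centroid of $Y'$, and put $R=o+\frac1{2m}(Y'-o)$. Each point of $R$ is the centroid of a translate of $(1-\frac1{2m})Y'$ contained in $Y'$. By (F1), any cut through such a point removes at least the fraction $1/(2e)$ of $Y'$.

Query a point $x\in R$ whose distance to the affine hull of the list is at least $1/(4m)$, in the norm with unit ball $Y'-Y'$. Such a point exists because $R-R=\frac1{2m}(Y'-Y')$. If $g(x)>\gamma$, cut $Y'$ through $x$. Otherwise append $x$ to the list. Stop when the list contains points $x_0,\dots,x_m$. All cuts retain $X$, and their number is $\mathcal O(\ln(\operatorname{vol}Y/\operatorname{vol}Y'))$.

Distances only grow as $Y'$ shrinks. In the final norm, each vector $x_i-x_0$ has length at most $1$ and distance at least $1/(4m)$ from the span of its predecessors. By back substitution, every vector of $Y'-Y'$ has coordinates at most $(4m+1)^m$ in absolute value in this basis. The barycenter $\zeta$ of $x_0,\dots,x_m$ therefore satisfies the required inclusion.

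This inclusion also gives $\operatorname{vol}X\ge\mu^m\operatorname{vol}Y'$, which completes the count for the first phase. ∎

In this section we fix $\kappa=\lceil\ln(8nq/\mu)\rceil$.

> **Algorithm 2: Sweeps with Cutting Planes in the Thick Directions**
>
> **Input:** a frame at level $s_0$, a level $s$, a point $z$, and a convex body $Y\subset V^\perp$.
>
> Repeat:
>
> 1. Run Algorithm 1, and put $\bar s=s+\sigma-n\tau$.
> 2. Apply Lemma 7 to $g(\xi)=f(\Pi\xi)$ on $Y$, with $\lambda=e^{-\bar s}$.
> 3. Set $z=\Pi\zeta$, $Y=Y'$ and $s=\bar s-2$. Query $z$.

**Theorem 8** (optimal linear rate with gradients only). *There is an absolute constant $c>0$ with the following property. For all $n,p\ge1$ there is a deterministic first-order method such that, for every convex $f\in C^{p+1}(\mathbb R^n)$ with a minimizer, its query points satisfy*
$$\min_{i\le k}f(x_i)-f^*\le A_f\exp\Big(-c\,\frac{p+1}n\,k\Big)\qquad(k\ge1)$$
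*for some $A_f<\infty$. The method is given no information about $f$ in advance.*

*Proof.* We first show that Algorithm 2 has this rate for a suitable input from a fixed countable set. We then remove the input.

*Step 1: choice of the input.* Take an affine subspace transversal to the affine hull of the solution set, of complementary dimension, and passing through its relative interior. These properties survive small perturbations. So some rational affine subspace meets the solution set in exactly one point $x^*$.

Restrict $f$ to this subspace. Its dimension is at most $n$, which only improves the bound, and if it is a point we are done. The sublevel sets are now compact, and $\operatorname{diam}K_s\to0$. After an integer dilation of the variable, (A1) holds.

Choose an integer $s_0\ge\sigma$ such that all $N_j$ are constant on $[s_0-\sigma,\infty)$. By Lemma 3 with $T=\sigma$, two rational quadratic forms determine a frame that is valid at $x^*$ up to every level. Below, all local norms are taken at $x^*$.

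Choose an integer $s\ge s_0+4q\sigma$ with $e^{4\sigma}(K_s-x^*)\subseteq S_{s_0}$. Put
$$D(r)=\pi x^*+\tfrac14e^{-(r-s_0)/q-2\tau}\pi B_{s_0}.$$
Finally, choose a rational point $z$ and a ball $Y$ of integer radius centered at $0$ such that
$$z+\Gamma^{-1}(z-x^*)\in K_s,\qquad Y\supseteq D(s+2). \tag{4.1}$$

*Step 2: (4.1) is preserved.* Condition (4.1) implies $z\in K_s$, and hence (3.1) for $y=x^*$. Apply Theorem 6 with $s^*=s+\sigma$, and apply (2.3) with $a=s_0$ and $b=\bar s$. They show that $0\le g\le\lambda$ on $D(\bar s)$, and $D(\bar s)\subseteq Y$. Therefore $\lambda\le\gamma\le3\lambda$ and $D(\bar s)\subseteq Y'$. This is the second part of (4.1) after the update.

Let $z$ and $s$ now denote the updated values. Since $\zeta$ and $\pi x^*$ belong to $Y'$, Lemma 7 gives $z':=z+\mu(z-\Pi x^*)\in K_s$. By Theorem 6, $z'':=x^*+2(\Pi x^*-x^*)\in K_s$. We have
$$(1+\mu)(z-x^*)=(z'-x^*)+\tfrac\mu2(z''-x^*).$$
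Thus $x^*+\frac{1+\mu}{1+\mu/2}(z-x^*)\in K_s$. Since $\Gamma\ge3/\mu$, the first part of (4.1) follows.

*Step 3: number of calls.* Each iteration raises $s$ by at least $\sigma/2\ge q\kappa$. It costs $\mathcal O(n\kappa+\ln(\operatorname{vol}Y/\operatorname{vol}Y'))$ calls. The logarithms telescope, and by (4.1) their sum is at most $ns/q$ plus a constant depending on $f$. So level $s$ is reached within $Cns/q$ calls, plus a constant depending on $f$. This is the required rate, with some exponent $\omega=c'q/n$.

*Step 4: removal of the input.* Enumerate all pairs consisting of an input as in Step 1 and a positive integer $A$. Regard each pair as the claim that the error of the corresponding run is at most $Ae^{-\omega k}$ for all $k$. A run that meets an undefined instruction queries the origin forever.

On odd calls, query the points of a dense sequence in $\mathbb R^n$. On even calls, continue the run of the current pair. Pass to the next pair as soon as some observed value of $f$ refutes the current claim.

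A true claim is never refuted. A false one is eventually refuted, because the best value on the dense sequence tends to $f^*$. Since a true claim exists, the method settles on one after finitely many calls. This proves the theorem with $c=c'/2$. ∎

The enumeration in Step 4 gives no control over $A_f$. In the next section the frame is computed from the oracle, and all terms are explicit.

## 5 Worst-case complexity

**Definition 9** (problem class). Let $\alpha\ge2$, and let $L\ge5$ be an integer. The class $\mathcal F_p(\alpha,L)$ consists of the functions that satisfy (A1) and the following two conditions.

**(A2)** The set $K_0$ is contained in $\alpha\mathbb B$ and contains a ball of radius $1/\alpha$.

**(A3)** $K_{s+1}+\alpha^{-1}(K_s-K_s)\subseteq K_s$ for $0\le s\le L$.

Condition (A3) is affine invariant. It gives no lower bound on curvature or growth, and $\alpha$ enters the complexity only through $\ln\alpha$ in an additive term.

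In this section we set
$$\Gamma_0=3\alpha6^n,\qquad\kappa=\lceil4\ln(100q\alpha\Gamma_0L)\rceil,\qquad H=n^2\tau,\qquad T=q\sigma H .$$
By (A3), for $y\in K_{r+1}$ and $r\le L$,
$$\alpha^{-1}(K_r-K_r)\subseteq S_{y,r}\subseteq K_r-K_r. \tag{5.1}$$
So the local norms at different points agree within a factor $\alpha$.

**Lemma 10** (shape and level at a given point). *Let $f\in\mathcal F_p(\alpha,L)$, and let $x\in K_4$ have level $l$.*

*(i) If $2\le r\le\min\{L,l-1\}$, then $\mathcal O(n\kappa)$ calls produce an ellipsoid $\mathcal E_r$ centered at $0$ with $\mathcal E_r\subseteq K_r-K_r\subseteq\Gamma_0\mathcal E_r$.*

*(ii) With $\mathcal O(n\kappa^2)$ calls, one can either certify that $l\ge L$ or find an integer $s\in[2,L]$ with $s+2\le l\le s+\kappa$.*

*Proof.* For $2\le r\le L$, consider the symmetric convex body
$$Q=\{h:f(x\pm h)\le f(x)+e^{-r}\}.$$
By (A2), (A3) and convexity, $e^{-r}\alpha^{-2}\mathbb B\subseteq Q\subseteq\alpha\mathbb B$.

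We construct vectors $u_i$ and linear forms $\phi_i$ for $i=1,\dots,n$. Take a direction annihilated by $\phi_1,\dots,\phi_{i-1}$. Bisection on the binary exponent finds, in $\mathcal O(\kappa)$ calls, a vector $u_i$ in this direction with $u_i/2\in Q$ and $u_i\notin Q$. The gradient at a violating point $x\pm u_i$ gives a form $\phi_i$ with $\phi_i(u_i)=1$ and $|\phi_i|\le1$ on $Q$.

If $\sum\lambda_iu_i\in Q$, then $|\lambda_i|\le1+2\sum_{m<i}|\lambda_m|$, so $|\lambda_i|\le3^{i-1}$. The ellipsoid $\mathcal E=\{\sum\lambda_iu_i:\|\lambda\|\le1/(2\sqrt n)\}$ therefore satisfies $\mathcal E\subseteq Q\subseteq6^n\mathcal E$.

In case (i), we have $\alpha^{-1}(K_r-K_r)\subseteq Q\subseteq3(K_r-K_r)$. We take $\mathcal E_r=\mathcal E/3$.

For (ii), *test* an integer $r$ by running $3n\kappa$ center-of-gravity steps on $x+6^n\mathcal E$. The test passes if it finds a value at most $f(x)-e^{-r}/(5\alpha)$. Passing clearly implies $l\le r+\ln(5\alpha)$.

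Conversely, suppose that $l\le r$, and put $h=\frac{e^{l-r}}{3\alpha}(x^*-x)$. Convexity gives $f(x+h)\le f(x)-e^{-r}/(3\alpha)$. Condition (A3) at level $l-1$ gives $f(x-h)\le f(x)+e^{-r}$. So $h\in Q$. With $\eta=1/(12\alpha)$, every point of $x+(1-\eta)h+\eta Q$ has value at most $f(x)-e^{-r}/(5\alpha)$. By (F1), the test passes.

If the test fails at $L$, then $l\ge L$. Otherwise bisection on $[4,L]$ finds an integer $r$ such that $l\ge r$ and the test passes at $r+1$. Put $s=r-2$. ∎

The norm $u\mapsto(\|u\|_{\mathcal E_r}^2+e^{2r/q}\|u\|^2)^{1/2}$ is Euclidean. By (5.1), it is within a factor $\Gamma$ of $\|\cdot\|_{y,r}$ for every $y\in K_{r+1}$. We use these norms in Lemma 3.

The remaining difficulty is the second condition in (3.1), since sublevel sets need not shrink in every direction. We enforce it with a trust region $o+3\mathcal N$, and we move the center $o$ by an upper-level cutting-plane method. The intervals $[mT,(m+1)T)$ are called *blocks*.

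> **Algorithm 3: Bi-Level First-Order Method**
>
> Obtain $\bar x\in K_4$ by $\mathcal O(n\kappa)$ center-of-gravity steps on $\alpha\mathbb B$. Repeat the following *round*, and stop when Lemma 10(ii) certifies $\bar x\in K_L$.
>
> 1. Apply Lemma 10 at $\bar x$ to get $s$ and $G=\bar x+\Gamma_0\mathcal E_s$. Let $m=\lfloor s/T\rfloor$. If $m<3$, go to Step 6.
> 2. If this is the first round in block $m$, put $s_0=(m-1)T$ and compute a frame from $\mathcal E_{s_0-T}$ and $\mathcal E_{s_0}$. Set $\mathcal N=e^{-5\sigma}\mathcal E_{s_0}$ and $Y=\bar x+2\Gamma_0\mathcal E_{s_0}$.
> 3. Let $o$ be the centroid of $Y$. If $G\cap(o+2\mathcal N)$ has positive volume, run $3n\kappa$ center-of-gravity steps on it, looking for a point $z$ with $f(z)\le f(\bar x)+e^{-s-2}$.
> 4. If no such $z$ is found, let $G'$ be $G$ intersected with the cuts of Step 3, and put $\varphi(x)=\operatorname{vol}(G'\cap(x+2\mathcal N))$. Replace $Y$ by the closure of $\{x\in Y:\varphi(x)>\varphi(o)\}$.
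> 5. If $z$ is found, run Algorithm 1. If it is well defined, run $H$ center-of-gravity steps on $\Pi(G\cap(o+3\mathcal N))$, and replace $\bar x$ by the best point if that is better.
> 6. Apply Lemma 10 at $\bar x$ again, getting $s'$. Run $10H$ center-of-gravity steps on $\bar x+\Gamma_0\mathcal E_{s'}$, and replace $\bar x$ by the best point.

**Theorem 11** (complexity of Algorithm 3). *For every $f\in\mathcal F_p(\alpha,L)$, Algorithm 3 returns a point with $f(\bar x)-f^*\le e^{-L}$ after*
$$\mathcal O\Big(\frac{n}{p+1}\,L+n^5(p+1)^9\big(n+\ln((p+1)\alpha L)\big)^4\Big)$$
*first-order calls.*

*Proof.* Each round costs $\mathcal O(H)$ calls. By (F1), Step 6 reaches $K_{s'+3n\tau}$, so it raises the level of $\bar x$ by at least $2n\tau$. Thus any block costs $\mathcal O(HT/(n\tau))=\mathcal O(nT)$ calls.

Call block $m$ *regular* if $m\ge3$, $(m+2)T\le L$, and all $N_j$ are constant on $[(m-2)T,(m+2)T]$. Only $\mathcal O(nq)$ blocks meeting $[0,L]$ are irregular. Together they cost $\mathcal O(n^2qT)$ calls.

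Fix a regular block $[a,b)$. By Lemma 3, Lemma 1(ii) and (5.1), its frame is valid at every $y\in K_{r+1}$ up to level $r$, for all $r\in[s_0,b]$. With $S_r$ and $B_r$ taken at $x^*$, put
$$D_r=S_r\cap\mathcal N,\qquad\Phi(r)=-\ln\operatorname{vol}(\pi D_r).$$
The function $\Phi$ is nondecreasing. In every round, $(G-G)\cap6\mathcal N\subseteq\Gamma D_{s+2}$ by (5.1). Therefore
$$G\cap(o+3\mathcal N)\ \text{ lies in a translate of }\ \Gamma D_{s+2}. \tag{5.2}$$

*Step 1: upper-level cuts.* Suppose that Step 4 of the algorithm is executed. All points queried in Step 3 lie outside $K_{s+2}$, so $G'\supseteq K_{s+2}$. Hence $\varphi\ge\operatorname{vol}D_{s+2}$ on $x^*+\mathcal N$. On the other hand, (F1) and (5.2) give $\varphi(o)<\operatorname{vol}D_{s+2}$.

The set $\{\varphi>\varphi(o)\}$ is convex by the Brunn–Minkowski inequality, and it does not contain $o$. So $Y$ loses at least the fraction $1/e$ of its volume and still contains $x^*+\mathcal N$. This can happen only $\mathcal O(n\sigma)$ times in the block.

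*Step 2: lower-level progress.* Consider two consecutive rounds of the block that both find a base point. Let their levels be $s$ and $s_+$, and their base points $z\in K_{s+1}$ and $z_+\in K_{s_++1}$. They use the same center $o$. We claim that
$$s_+\ge s+\sigma\qquad\text{or}\qquad\Phi(s_+)-\Phi(s)\ge H/4. \tag{5.3}$$

Suppose that both inequalities fail. Put $s^*=s_+-1$, so that $s+n\tau\le s^*\le s+\sigma$. By (A3), the set $X=z_++\alpha^{-1}D_{s_+}$ lies in $K_{s_+}\cap G\cap(o+3\mathcal N)$.

Every $y\in X$ satisfies (3.1). Indeed, the first condition follows from (A3), and the second from $z-y\in5\mathcal N$ and (5.1). Theorem 6 now gives $\Pi X\subseteq K_{s^*-n\tau}$.

The map $\pi$ is an affine bijection from $P$ onto $V^\perp$, and $\pi\Pi=\pi$. Hence (5.2) gives
$$\frac{\operatorname{vol}\Pi(G\cap(o+3\mathcal N))}{\operatorname{vol}\Pi X}\le(\alpha\Gamma)^ne^{H/4}<(1-1/e)^{-H}.$$
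By (F1), Step 5 of the first round reaches level $s^*-n\tau$. Its Step 6 then reaches level $s^*+n\tau>s_++\kappa$. This contradicts the choice of $s_+$ and proves (5.3).

The block therefore contains $\mathcal O\big(n\sigma+T/\sigma+(\Phi(b)-\Phi(a))/H\big)$ rounds. By the choice of $H$, $\sigma$ and $T$, its cost is at most
$$C\big(nT/q+\Phi(b)-\Phi(a)\big). \tag{5.4}$$

*Step 3: summation over blocks.* Define $U(r)=\ln(\operatorname{vol}S_r/\operatorname{vol}B_r)\ge0$, which does not depend on the frame. For $r\in\{a,b\}$, Lemma 4 and (F3) give
$$\Big|U(r)-\ln\frac{\operatorname{vol}\pi S_r}{\operatorname{vol}\pi B_r}\Big|\le n .$$
Also $e^{-6\sigma}S_r\subseteq D_r\subseteq S_r$. Combining these facts with (2.3), we obtain
$$\Phi(b)-\Phi(a)\le U(a)-U(b)+nT/q+\mathcal O(n\sigma).$$

Across any block, $U$ increases by at most $nT$, because $S_r$ shrinks and $B_{r+T}\supseteq e^{-T}B_r$. Moreover, $U(0)\le n\ln\alpha$ by (A2). So the sum of $U(a)-U(b)$ over the regular blocks is at most $\mathcal O(n^2qT)$.

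Summing (5.4) gives the total $\mathcal O(nL/q+n^2qT)$. Since $n^2qT=\mathcal O(n^5q^9\kappa^4)$, the theorem follows. ∎

### 5.1 Application to analytic functions

For an analytic function all orders $p$ are available at once, and we may let $p$ grow with the accuracy.

**Corollary 12** (complexity for analytic functions). *Let $f$ be convex and differentiable on $\mathbb R^n$, with a minimizer in $\mathbb B$. Suppose that $f$ is $C^\infty$ near $3\mathbb B$ and that, for a known $\varrho\in(0,1]$,*
$$\|D^kf(x)\|\le k!\,\varrho^{-k}\qquad(x\in3\mathbb B,\ k\ge1).$$
*For every integer $L\ge5$, a point with $f(x)-f^*\le2e^{-L}$ can be found with*
$$\mathcal O\big(n^5(n+\ln(L/\varrho))^4\,L^{9/10}\big)$$
*first-order calls.*

*Proof.* Put $F(x)=f(x)+(\|x\|/2)^{2L}$. Since $\min F\le f^*+4^{-L}$, it suffices to minimize $F$ to accuracy $e^{-L}$. In this proof $K_s$ refers to $F$.

We have $K_0\subseteq(2+1/L)\mathbb B$. Cauchy's estimate on complex discs of radius $1/L$ gives $\|D^kF\|\le k!N^k$ on $(2+2/L)\mathbb B$, where $N=25L/\varrho$. So $x\mapsto F(x/N)$ satisfies (A1) for every $p$, and it satisfies (A2) for $\alpha\ge3N$.

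To verify (A3), let $0\le s\le L$, $x\in K_{s+1}$ and $y\in K_s$. Put $\phi(t)=F(x+t(y-x))-\min F$. This function takes values in $[0,e^{-s}]$ on $[0,1]$. It extends holomorphically to the $1/(10N)$-neighborhood of $[0,1]$, where it is bounded by $2$.

The $k$th Chebyshev coefficient of $\phi$ on $[0,1]$ is therefore at most $\min\{2e^{-s},4e^{-ck/N}\}$ in absolute value; the second bound is Bernstein's theorem [18]. On $[-\eta,0]$, the derivative of the $k$th shifted Chebyshev polynomial is at most $2k^2e^{2k\sqrt\eta}$ in absolute value.

Take $\eta=c'(NL)^{-3}$ with $c'$ small, and split the series at $k=CNL$. This gives $|\phi'|\le C(NL)^3e^{-s}$ on $[-\e ta,0]$, and hence $\phi(-\eta)\le\phi(0)+\frac12e^{-s}\le e^{-s}$.

Thus $x-\eta(K_s-x)\subseteq K_s$, and so $x+\frac\eta2(K_s-K_s)\subseteq K_s$. Condition (A3) holds with $\alpha=\mathcal O((NL)^3)$. Apply Theorem 11 with $p+1=\lceil L^{1/10}\rceil$. ∎

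## 6 Lower complexity bound

A *local oracle* is one whose answer at $x$ depends only on the restriction of $f$ to an arbitrarily small neighborhood of $x$. This includes oracles of every order.

**Theorem 13** (lower bound for local oracles). *Let $n,p\ge1$. For every deterministic method with a local oracle, there is a convex $f\in C^{p+1}(\mathbb R^n)$ with a unique minimizer such that the query points satisfy*
$$f(x_k)-f^*\ge\tfrac14\,16^{-(p+1)(k-1)/n}\qquad(k\ge1).$$
*This function belongs to $\mathcal F_p(\alpha,L)$ for all $L\geq5$ and all $\alpha\ge Cn^{5/2}256^{p+1}$.*

*Proof.* We construct a function $F$ and rescale its variable at the end, by a factor fixed in advance.

*Construction.* Divide the queries into stages $t=0,1,\dots$ of $n$ queries each. Put $r_t=8^{-t}$, $\gamma_t=16^{-qt}$ and $o_0=0$. In stage $t$, use the coordinates $u=(x-o_t)/r_t$.

At the start of the stage, create the $2n$ affine *box pieces* $\gamma_t(\pm u_m-2)$. At its $i$th query, choose the coordinate $m$ with the largest $|u_m|$ among those not yet used in the stage. Let $\epsilon_m\in\{\pm1\}$ be its sign, and create the piece
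$$\gamma_t\big(\tfrac12+\epsilon_mu_m-\tfrac i{8n}\big).$$
At the end of the stage, set $o_{t+1}=o_t-r_t\epsilon$.

Add to each piece of stage $t$ an independent random constant $\gamma_t\xi/(32n)$. Here $\xi$ is the average of $q+2$ independent variables uniform on $[-1,1]$. Its density $\psi$ is $C^q$, and $\|\psi^{(j)}\|_{L^1}\le(q+2)^j$ for $j\le q$.

The oracle answers according to the expected maximum of the pieces created so far. Let $F$ be the expected supremum of all pieces.

Let $x^*=\lim o_t$ and $\delta=\|x-x^*\|_\infty$. Since $\|x^*-o_{t+1}\|_\infty\le r_t/7$, the following hold for all values of the random constants:
$$\text{every piece of stage }t\ \le\gamma_t(\delta/r_t-\tfrac14),\qquad\text{some box piece of stage }t\ \ge\gamma_t(\delta/r_t-4). \tag{6.1}$$
So $F$ is finite and convex, $F(x^*)=0$, and $F>0$ elsewhere. Note also that $\gamma_{t+1}/r_{t+1}\le\frac1{32}\gamma_t/r_t$.

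*Consistency and error.* At a query of stage $t$, the newly created piece is at least $\gamma_t/4$. It exceeds all later pieces of the same stage by at least $\gamma_t/(16n)$.

By (6.1), the maximum of the existing pieces is at least $\gamma_t\max\{\frac14,\delta/r_t-4\}$, and this is at least $\gamma_t\delta/(17r_t)$. Pieces of later stages are at most $\gamma_t\delta/(32r_t)$. Thus later pieces do not affect $F$ near the query, and the answers agree with $F$. The error at the query is at least $\gamma_t/4$, as claimed.

*Smoothness.* Let $x\ne x^*$, and let $t$ be the least index with $\delta>r_t/8$. By (6.1), all pieces of earlier stages are negative near $x$. A box piece of stage $t+2$ is positive there and dominates all stages after $t+2$. So at most $9n$ pieces matter near $x$.

Write $F$ locally as an integral of their maximum against a product of translated densities. Subtract a constant from the maximum, and differentiate the densities. This gives
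$$\|D^jF(x)\|\le\gamma_t\,(Cqn^2/r_t)^j\qquad(1\le j\le q).$$
These bounds tend to zero as $x\to x^*$. Hence $F\in C^q(\mathbb R^n)$, and $\|D^qF\|\le q!\,(C'n^2)^q$. The function $f(x)=F(x/(C'n^2))$ satisfies (A1).

*Remaining conditions.* By (6.1), the set $\{F\le1\}$ lies between $\{\delta\le1\}$ and $\{\delta\le5\}$. This gives (A2).

If $\gamma_{t+1}<e^{-s}\le\gamma_t$, then $\{F\le e^{-s}\}\subseteq\{\delta\le5r_t\}$. On $\{\delta\le6r_t\}$, only stages with index at least $t-1$ matter, so $F$ is $(\gamma_{t-1}/r_{t-1})$-Lipschitz in the maximum norm. A displacement of size $4\cdot256^{-q}r_t$ therefore changes $F$ by at most $\frac12e^{-s}$. This gives (A3) for $\alpha\ge3\cdot256^q$. ∎

Suppose that $\alpha$ is at least the threshold of Theorem 13, and that $L\ge(nq\ln\alpha)^C$. Then the first term in Theorem 11 dominates. The deterministic complexity of $\mathcal F_p(\alpha,L)$ is therefore $\Theta(nL/(p+1))$, with absolute constants, for every local oracle that returns at least values and gradients.

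## 7 Conclusion

In finite dimension, the optimal linear rate of unconstrained convex minimization is determined by the smoothness of the objective. The order of the oracle affects its exponent by at most an absolute factor. The mechanism is the one behind superfast methods: convexity bounds the odd part of a function by its even part. Applied to a chord of a sublevel set, this bound allows two gradients to locate a thin direction of any degree. Table 1 summarizes the results.

| Oracle | Class | Number of calls for accuracy $e^{-L}$ |
|---|---|---|
| first order | convex, bounded variation on a known ball | $\mathcal O(nL)$ [11, 16] |
| first order | each fixed convex $f\in C^{p+1}$ with a minimizer | $\mathcal O(nL/(p+1))$ plus a constant depending on $f$ (Theorem 8) |
| first order | $\mathcal F_p(\alpha,L)$ | $\mathcal O(nL/(p+1))+\mathrm{poly}(n,p,\ln\alpha,\ln L)$ (Theorem 11) |
| first order | analytic, with given Cauchy bounds | $\mathrm{poly}(n,\ln(L/\varrho))\,L^{9/10}$ (Corollary 12) |
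| any local oracle | convex $C^{p+1}$, or $\mathcal F_p(\alpha,L)$ with large $\alpha$ | $\Omega(nL/(p+1))$ (Theorem 13) |

*Table 1. Oracle complexity of deterministic methods in dimension $n$.*

These bounds concern exact oracles and high accuracy. Our methods compute exact centroids, and we make no claim about their arithmetic cost or numerical stability. The exponents in the additive term of Theorem 11 and in Corollary 12 have not been optimized. We do not know whether the uniform bound of Theorem 11 holds without the margin condition (A3), or whether the results extend to composite objectives with a general simple nonsmooth term.
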